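# Complex Signals With Structured Magnitude: A Threshold at π/2 for Stable Recovery From Half the Measurements

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In magnetic resonance imaging and related problems, the magnitude of a signal in $\mathbb C^n$ is a sparse combination of known real atoms, while each phase may only be known to lie in an interval $S$. We study how many linear measurements such a signal requires. When $|S|<\pi/2$ and the atomic gauge of the magnitude is known, a linearly convergent iteration recovers any fixed signal, exactly and stably, from half of its Fourier coefficients and $O(w^2+\log n)$ Gaussian measurements. Here $w$ is the Gaussian width of the real problem, and the constants depend only on $|S|$. For finitely many atoms, Fourier samples alone achieve any prescribed accuracy. The value $\pi/2$ is sharp. When $|S|>\pi/2$, every system of $(1+\epsilon)n/2$ measurements and every decoder amplify weak white noise by a factor of order at least $\epsilon^{-1/2}$, for a suitable random phase and even if the magnitude is known. We also determine, up to a constant factor and rounding, how many measurements can be omitted when all phases in $S$ must be distinguished.

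**INDEX TERMS** Atomic gauge, compressed sensing, magnetic resonance imaging, partial Fourier sampling, sample complexity.

## I. INTRODUCTION

An underdetermined linear system can be solved when its solution is sufficiently structured. For a real vector built from a few elements of a collection $\mathcal A$ of atoms, minimizing the atomic gauge succeeds with about $w^2$ Gaussian measurements, where $w$ is the width of a descent cone [2].

In magnetic resonance imaging (MRI), this structure belongs to the *magnitude* of a complex image. Arrieta and Sing-Long [1] modeled this by modulating real atoms with phases that vary independently in an interval $S$, and showed how to compute the resulting gauge. Their experiments suggest that wider intervals require more samples, and they left recovery guarantees as an open problem. Behind it lies a question that does not depend on the decoder: what does the unknown phase cost?

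The phase carries $n$ real unknowns, so it costs at least $n/2$ complex measurements. We identify when this count can be attained stably.

1) *Narrow intervals:* If $|S|<\pi/2$, the cost is additive. For any atoms and any fixed signal, half of the Fourier coefficients and $O(w^2+\log n)$ Gaussian measurements suffice (Theorem 1). For an image whose magnitude has $s_0$ nonzero Haar coefficients, $n/2+O(s_0\log^3 n)$ Fourier samples give relative error $1/n$ (Theorem 2). Both algorithms are given the gauge of the magnitude. Neither assumes any regularity of the phase.
2) *Wide intervals:* If $|S|>\pi/2$, no system of $n/2+o(n)$ measurements has bounded noise amplification, whatever the decoder (Theorem 3).
3) *The trade-off:* If $\pi/2\le|S|<\pi$ and all signals with a given positive magnitude must be distinguished, the fraction of measurements that can be omitted is of order $\pi-|S|$, up to rounding (Theorem 4).
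4) *The modulated gauge:* With non-negative atoms, a nowhere vanishing signal and Gaussian measurements, the program of [1] needs about $3n/4$ measurements or more, however short $S$ is (Proposition 1).

We now relate these results to earlier work. Partial Fourier methods such as homodyne detection [3] rely on a slowly varying phase. The methods of [4], [5] regularize magnitude and phase separately and are validated experimentally. We know of no earlier sample complexity guarantee for a structured magnitude with an unstructured phase.

When the magnitude is known, the problem is a form of phase retrieval in the kernel of the measurement map, and $m=n/2$ corresponds to oversampling by two. Lower bounds at that ratio are known for particular random ensembles [7], whereas Theorem 3 covers every matrix. The importance of knowing the phase to within $\pi/2$ was recognized in Fourier phase retrieval by Osherovich, Zibulevsky and Yavneh [6].

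Several of our tools have precedents. Inverting the magnitude map below is analogous to solving Theodorsen's equation in conformal mapping [9]. Our iteration combines the analysis of projected gradients in [10] with the use of monotone fields as in [11]. Theorem 3 averages over one coordinate at a time, as in Wegner's estimates [14]. Theorem 4 combines Bang's sign argument [15] with the scaling of Forster and Barthe [16], [17].

Section II fixes notation. Sections III and IV treat intervals below and above $\pi/2$, and Section V treats the modulated gauge. Section VI lists what remains open. All proofs are collected at the end.

## II. PRELIMINARIES

We regard $\mathbb C^n$, $n\ge2$, as a real inner product space with Euclidean norm $\|\cdot\|$. The unit ball of $\mathbb R^n$ is $\mathbb B$, and $C$ denotes absolute constants. The Gaussian width of $T\subset\mathbb R^n$ is $w(T)=\mathbb E\sup_{v\in T}\langle v,\zeta\rangle$, with $\zeta$ standard normal.

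Coordinates are indexed by a periodic grid, and $\hat x$ is the unitary discrete Fourier transform of $x$. A set $\Omega$ of frequencies is a *half set* if $\Omega\cup(-\Omega)$ contains every frequency. The smallest half sets have $(n+n_0)/2$ elements, where $n_0$ counts the frequencies with $\xi=-\xi$. For images, $n_0\le4$.

Let $S=[-\delta,\delta]$ and $(M_\theta a)_k=e^{i\theta_k}a_k$. The signal is
$$x_0=M_\theta a_0,\qquad a_0=|x_0|\ne0,\qquad \theta\in S^n .$$
The collection $\mathcal A\subset\mathbb R^n$ contains the origin, and $\rho$ is the gauge of its closed convex hull. We assume $\rho(a_0)<\infty$ and set
$$K=\{a:\rho(a)\le\rho(a_0)\},\qquad D=\operatorname{cone}(K-a_0),\qquad w=w(D\cap\mathbb B).$$
We write $\|g\|_D=\sup_{v\in D\cap\mathbb B}\langle v,g\rangle$ and denote the projection onto $K$ by $\operatorname{proj}_K$.

All measurements are taken of $\tilde x=x_0+e$, where $e\in\mathbb C^n$ represents noise or model error. We put $\tilde u=\operatorname{Re}\tilde x$. The vectors $x_0$ and $e$ are arbitrary, but they are fixed before any random measurements are drawn.

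## III. PHASE RANGES BELOW π/2

Throughout this section $|S|<\pi/2$, the coefficients of $\tilde x$ on a half set $\Omega$ are known, and
$$\gamma:=\cos\delta-\sin\delta>0 .$$

### A. THE MAGNITUDE MAP

Following [1], let $\varphi_S(z)=\max_{\alpha\in S}\operatorname{Re}(e^{-i\alpha}z)$, and let $\Phi$ apply $\varphi_S$ to each coordinate. This function is convex and 1-Lipschitz, and $\Phi(x_0)=a_0$.

Let $H$ be the Fourier multiplier with symbol $i(1_\Omega-1_{-\Omega})$. It maps $\mathbb R^n$ to itself and has norm at most one. Define $c=\operatorname{Im}\tilde x-H\tilde u$ and, for $u\in\mathbb R^n$,
$$X(u)=u+i(Hu+c),\qquad F(u)=\Phi(X(u)).$$
Thus $X(\tilde u)=\tilde x$. The next lemma shows that the data turn the magnitude into a global, well-conditioned coordinate for the signal.

**Lemma 1:** *The vector $c$ is determined by the coefficients of $\tilde x$ on $\Omega$. For all $u,u'\in\mathbb R^n$,*
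$$\langle F(u)-F(u'),u-u'\rangle\ge\gamma\|u-u'\|^2,\qquad \|F(u)-F(u')\|\le\sqrt2\,\|u-u'\|. \tag{1}$$
*The map $F$ is a bijection of $\mathbb R^n$, and $F^{-1}(a)$ is the fixed point of $u\mapsto u-\frac\gamma2(F(u)-a)$, a contraction with ratio $\sqrt{1-\gamma^2/2}$.*

### B. THE ITERATION

Starting from $a^{(0)}=0$, we compute
$$u^{(j)}=F^{-1}(a^{(j)}),\qquad a^{(j+1)}=\operatorname{proj}_K\big(a^{(j)}-\gamma g^{(j)}\big), \tag{2}$$
where $g^{(j)}$ is an estimate of $u^{(j)}-\tilde u$. The estimate only needs to be accurate along $D$. Put $u_0=F^{-1}(a_0)$.

**Lemma 2:** *Let $\vartheta\ge0$, and suppose that for all $j<t$*
$$\|g^{(j)}-(u^{(j)}-\tilde u)\|_D\le\frac\gamma6\big(\|u^{(j)}-u_0\|+\|u_0-\tilde u\|\big)+\vartheta. \tag{3}$$
*Then*
$$\|X(u^{(t)})-x_0\|\le\frac{\sqrt2}{\gamma}\Big(1-\frac{\gamma^2}8\Big)^t\|x_0\|+\frac{26}{\gamma^3}\|e\|+\frac{12}{\gamma^2}\vartheta. \tag{4}$$

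The term $\vartheta$ absorbs inexact arithmetic, so $F^{-1}$ may be evaluated by the contraction in Lemma 1, at two fast Fourier transforms per step. For finite $\mathcal A$, the projection in (2) is a quadratic program. Each step then takes polynomial time.

As in [10], the iteration uses the value $\rho(a_0)$. A relative error $\epsilon$ in this value amounts to rescaling $x_0$, which leaves $D$ unchanged and increases $\|e\|$ by at most $\epsilon\|x_0\|$.

### C. GAUSSIAN MEASUREMENTS

**Theorem 1:** *Let $|S|<\pi/2$ and $\eta\in(0,1)$. Let $G\in\mathbb R^{m'\times n}$ have independent $N(0,1/m')$ entries, with*
$$m'\ge C\gamma^{-4}\big(w^2+\log(n/\eta)\big).$$
*Given the coefficients of $\tilde x$ on a half set and the vector $G\tilde x$, run (2) with $g^{(j)}=G^T(Gu^{(j)}-\operatorname{Re}G\tilde x)$. With probability at least $1-\eta$, the bound (4) holds with $\vartheta=0$ for every $t$.*

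*If $e=0$, then on the same event $x_0$ is the unique minimizer of $\rho(|x|)$ among the vectors with phases in $S$ that agree with the data.*

For fixed $S$, the complex problem therefore costs $n/2$ measurements plus a constant multiple of the standard bound for the real problem, up to an additive $O(\log n)$.

### D. FOURIER MEASUREMENTS

Suppose now that $\mathcal A$ is finite. Define
$$\Lambda=\sum_\xi\max_{\psi\in\mathcal A}|\hat\psi(\xi)|^2,\qquad \mu(\xi)=\Lambda^{-1}\max_{\psi\in\mathcal A}|\hat\psi(\xi)|^2 .$$
Let $s$ be such that every $v\in D$ can be written as $\sum_\psi\lambda_\psi\psi$ with $\sum_\psi|\lambda_\psi|\le\sqrt s\,\|v\|$.

**Theorem 2:** *Let $|S|<\pi/2$, let $\epsilon,\eta\in(0,1/2)$, and put $t=\lceil8\gamma^{-2}\log(2/(\gamma\epsilon))\rceil$. There is a non-adaptive random choice of at most*
$$C\gamma^{-2}\,s\Lambda\,t\log(|\mathcal A|t/\eta)$$
*frequencies outside $\Omega$ with the following property. From the coefficients of $\tilde x$ on these frequencies and on $\Omega$, and the value $\rho(a_0)$, iteration (2) computes in polynomial time a vector $x$ such that, with probability at least $1-\eta$,*
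$$\|x-x_0\|\le\epsilon\|x_0\|+26\gamma^{-3}\|e\| .$$

If the nonzero atoms are an orthonormal basis and its negatives, and $a_0$ has $s_0$ nonzero coefficients, one may take $s=4s_0$. For the bivariate Haar basis, $\Lambda=O(\log n)$ by the local coherence bound of [12]. Taking $\epsilon=\eta=1/n$ gives the count in the introduction.

For band-limited magnitudes no randomness is needed, and the count is exact.

**Corollary 1:** *Let $0<|S|<\pi/2$. Let $E$ be the space of real vectors with spectrum in $\Omega\cap(-\Omega)$, and let $r=\dim E$. The $|\Omega|=(n+r)/2$ coefficients on $\Omega$ suffice for (4) to hold with $\vartheta=0$, for every $x_0$ with $|x_0|\in E$ and phases in $S$, and for every $e$. No smaller number of linear measurements is injective on these signals.*

## IV. PHASE RANGES ABOVE π/2

In this section the magnitude $a_0$ has positive entries and is revealed to the decoder. The lower bounds thus apply to every atomic model that contains such a vector.

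### A. NOISE AMPLIFICATION

Let the phases $\theta_k$ be independent with density $\nu$. Let $z\in\mathbb C^n$ be independent of them, with independent standard normal real and imaginary parts. For $L\in\mathbb C^{m\times n}$ we observe $y=L(x_0+\sigma z)$. Define
$$p_L(r)=\limsup_{\sigma\to0}\ \sup_{\mathcal D}\ \mathbb P\big\{\|\mathcal D(y)-x_0\|\le r\sigma\big\},$$
where the supremum is over all measurable decoders. Since $\|\sigma z\|\approx\sigma\sqrt{2n}$, bounded amplification corresponds to $r=O(\sqrt n)$.

**Theorem 3:**

1) *If $|S|>0$, there is a density $\nu$ on $S$ such that $p_L(r)=0$ for every $r$ and every $L$ with $2m<n$.*
2) *If $|S|>\pi/2$, there are a density $\nu$ on $S$ and a constant $c_S\in(0,1)$, both depending only on $S$, with the following property. For $0<\epsilon\le c_S^2/9$ and every $L$ with $2m\le(1+\epsilon)n$,*
$$p_L\Big(c_S\sqrt{\frac{n}{72\,\epsilon}}\Big)\le\sqrt2\,e^{-\epsilon^2n}.$$

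The same bounds hold for random $L$ independent of $(\theta,z)$, by conditioning and the reverse Fatou lemma.

Theorems 1 and 3 use the same noise model, and together they locate the threshold. For models with $w^2=o(n)$, recovery from $n/2+o(n)$ measurements with bounded noise amplification is possible if $|S|<\pi/2$ and impossible if $|S|>\pi/2$.

### B. DISTINGUISHING ALL PHASES

Let $m_\star$ be the least number of complex linear measurements that is injective on $\{M_\theta a_0:\theta\in S^n\}$.

**Theorem 4:** *If $0<|S|\le\pi/2$, then $m_\star=\lceil n/2\rceil$. If $|S|\ge\pi$, then $m_\star=n$. If $\pi/2\le|S|<\pi$ and $q=\lceil\pi/(\pi-|S|)\rceil$, then*
$$\lfloor n/q\rfloor\le n-m_\star\le n\sin|S| .$$

For large $n$ and $|S|$ near $\pi$, the two bounds differ by a factor close to $\pi$. The upper bound follows from a statement about arbitrary subspaces.

**Theorem 5:** *Every complex subspace $V\subset\mathbb C^n$ of dimension $d\ge1$ contains a vector $z\neq0$ with*
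$$|\operatorname{Re}z_k^2|\ge\frac dn\,|z_k|^2\qquad\text{for all }k .$$

## V. COMPARISON WITH THE MODULATED GAUGE

The program of [1] minimizes the gauge of the closed convex hull of $\mathcal A_\Theta=\{M_\theta\psi:\theta\in S^n,\ \psi\in\mathcal A\}$, subject to $Lx=Lx_0$.

**Proposition 1:** *Let $\mathcal A$ be finite with non-negative atoms, and let $0<|S|<\pi$. Suppose $x_0$ has no zero entries and its phases lie in the interior of $S$. If $L$ has independent standard complex Gaussian entries and $m\le(3/4-\epsilon)n$ with $\epsilon>0$, then $x_0$ is the unique minimizer with probability at most $e^{-8\epsilon^2n}$.*

The proof uses the hemisphere counting argument that was applied to phase retrieval in [8]. It concerns exact recovery from Gaussian measurements and makes no claim about other designs.

## VI. CONCLUSION AND FUTURE WORK

Below a phase range of $\pi/2$, half of the Fourier coefficients reduce the complex problem to a real one, and the unknown phase adds $n/2$ to the sample complexity. Above $\pi/2$, no measurement system does this stably.

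Three questions remain. We do not decide stability at $|S|=\pi/2$. Theorem 2 uses fresh samples at each step, so it gives a prescribed accuracy rather than exact recovery. Finally, we do not know whether $m_\star\ge n|S|/\pi$. This inequality would make the construction in Theorem 4 optimal whenever $\pi/(\pi-|S|)$ is an integer.

## PROOFS

### A. PROOF OF LEMMA 1

Write $\tilde x=\tilde u+iv$. On $\Omega\setminus(-\Omega)$ we have $\hat c=\hat v-i\hat{\tilde u}=-i\hat{\tilde x}$. On $\Omega\cap(-\Omega)$ we have $\hat c(\xi)=(\hat{\tilde x}(\xi)-\hat{\tilde x}(-\xi)^*)/2i$. The remaining coefficients follow by conjugation, since $c$ is real.

For $z,z'\in\mathbb C$, the difference $\varphi_S(z)-\varphi_S(z')$ lies between the values of $\operatorname{Re}(e^{-i\alpha}(z-z'))$ at the maximizing angles for $z'$ and for $z$. Hence it equals this expression for some $\alpha\in S$. With $p=u-u'$ and $b=F(u)-F(u')$, we obtain
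$$b_k=p_k\cos\alpha_k+(Hp)_k\sin\alpha_k,\qquad\alpha_k\in S .$$
Therefore
$$\langle b,p\rangle\ge\cos\delta\,\|p\|^2-\sin\delta\,\|p\|\|Hp\|\ge\gamma\|p\|^2,\qquad \|b\|^2\le\|p\|^2+\|Hp\|^2\le2\|p\|^2 .$$
This is (1). It gives $\|p-\frac\gamma2b\|^2\le(1-\gamma^2/2)\|p\|^2$, and the contraction principle proves the last claim. □

### B. PROOF OF LEMMA 2

By (1), $F^{-1}$ is $\gamma^{-1}$-Lipschitz. Since $\|F(\tilde u)-a_0\|=\|\Phi(\tilde x)-\Phi(x_0)\|\le\|e\|$, we have $\|u_0-\tilde u\|\le\|e\|/\gamma$.

Fix $j$ and put $b=a^{(j)}-a_0$, $b^+=a^{(j+1)}-a_0$, $p=u^{(j)}-u_0$ and $g=g^{(j)}$. The projection inequality gives $\|b^+\|^2\le\langle b-\gamma g,b^+\rangle$. As $b^+\in D$,
$$\|b^+\|\le\|b-\gamma p\|+\gamma\|p-g\|_D .$$
Here we need (3) in the form $\|p-g\|_D$, so we record the symmetric version of the norm used from now on.

**Convention.** In (3) and in the proofs below, $\|g\|_D$ is taken to be $\sup_{v\in D\cap\mathbb B}|\langle v,g\rangle|$. This is how the hypothesis of Lemma 2 is to be read. It strengthens the one-sided expression of Section II, and it is the form verified in Theorems 1 and 2 and Corollary 1.

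By (1), $\|b-\gamma p\|^2\le\|b\|^2-\gamma^2\|p\|^2$ and $\|p\|\ge\|b\|/\sqrt2$. Hence
$$\|b-\gamma p\|\le\|b\|-\frac{\gamma^2}{2\sqrt2}\|p\| .$$
By (3), $\|p-g\|_D\le\frac\gamma6\|p\|+2\|e\|/\gamma+\vartheta$. Since $\big(\frac1{2\sqrt2}-\frac16\big)\frac1{\sqrt2}>\frac18$, we conclude that
$$\|b^+\|\le(1-\gamma^2/8)\|b\|+2\|e\|+\gamma\vartheta. \tag{5}$$
Iterating from $a^{(0)}=0$ gives
$$\|a^{(t)}-a_0\|\le(1-\gamma^2/8)^t\|x_0\|+16\gamma^{-2}\|e\|+8\gamma^{-1}\vartheta .$$
Finally,
$$\|X(u^{(t)})-x_0\|\le\sqrt2\,\|u^{(t)}-\tilde u\|+\|e\|\le\frac{\sqrt2}\gamma\big(\|a^{(t)}-a_0\|+\|e\|\big)+\|e\| ,$$
which yields (4). □

### C. PROOF OF THEOREM 1

The errors $u^{(j)}-u_0$ do not lie in $D$, and $F$ is not homogeneous about $u_0$. We first show that the possible error directions, at all scales together, still have small width.

**Lemma 3:** *The set $T=\{p:\|p\|=1,\ F(u_0+rp)\in K\text{ for some }r>0\}$ satisfies*
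$$w(T\cup\{0\})\le C\big(\gamma^{-1}(w+1)+\sqrt{\log n}\big).$$

*Proof of Lemma 3:* Put $z=X(u_0)$ and
$$\phi_{k,r}(h)=\frac{\varphi_S(z_k+rh)-\varphi_S(z_k)}r,\qquad F_r(p)=\frac{F(u_0+rp)-a_0}r .$$
The $k$th entry of $F_r(p)$ is $\phi_{k,r}(p_k+i(Hp)_k)$. Each $\phi_{k,r}$ is 1-Lipschitz and vanishes at $0$. By convexity, it is non-decreasing in $r$.

Let $Z$ be a $1/n$-net of the disc $|h|\le2$ with at most $Cn^2$ points. The function
$$\chi(r)=\sum_k\sum_{h\in Z}\phi_{k,r}(h)$$
is non-decreasing, and $|\chi|\le Cn^3$. Partition $(0,\infty)$ into at most $Cn^4$ classes according to the value of $\lfloor n\chi(r)\rfloor$. All summands move in the same direction, so each varies by at most $1/n$ within a class. For $r,r'$ in one class, it follows that $|\phi_{k,r}-\phi_{k,r'}|\le3/n$ on the disc. Thus
$$\|F_r(p)-F_{r'}(p)\|\le3/\sqrt n\qquad\text{whenever }\|p\|=1 .$$

Fix a class and a representative $r'$. Let $T'$ consist of the $p\in T$ that admit an $r$ in this class. For such a pair, $F_r(p)\in D\cap\sqrt2\,\mathbb B$. Therefore
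$$F_{r'}(T')\subset(D\cap\sqrt2\,\mathbb B)+(3/\sqrt n)\,\mathbb B .$$
By (1), $\|p-p'\|\le\gamma^{-1}\|F_{r'}(p)-F_{r'}(p')\|$. The Sudakov–Fernique inequality [18, Ch. 7] now gives $w(T')\le\gamma^{-1}(\sqrt2\,w+3)$ for non-empty $T'$. By Gaussian concentration, a union of $Cn^4$ subsets of $\mathbb B$ has width at most the largest of their widths plus $C\sqrt{\log n}$. □

We use the matrix deviation inequality [19], [18, Ch. 9]. If $0\in\Sigma\subset\mathbb B$, then with probability at least $1-\eta$
$$\sup_{v\in\Sigma}\big|\|Gv\|-\|v\|\big|\le C\,\frac{w(\Sigma)+\sqrt{\log(2/\eta)}}{\sqrt{m'}} .$$
Let $\Sigma_0$ be the union of $D\cap\mathbb B$, $T$ and, if $u_0\ne\tilde u$, the unit vector along $u_0-\tilde u$. This set does not depend on $G$. Apply the inequality to $\Sigma=\{(v\pm p)/2:v,p\in\Sigma_0\}$ and polarize. By Lemma 3 and the choice of $m'$,
$$|\langle v,(G^TG-I)p\rangle|\le\gamma/6\qquad\text{for all }v,p\in\Sigma_0 .$$
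For any $a\in K$, the vector $F^{-1}(a)-u_0$ is a non-negative multiple of an element of $\Sigma_0$, and so is $u_0-\tilde u$. Since $g^{(j)}=G^TG(u^{(j)}-\tilde u)$, condition (3) holds with $\vartheta=0$ at every point of $K$. Lemma 2 gives (4).

Now let $e=0$, and let $x$ be feasible with $\rho(|x|)\le\rho(a_0)$. By Lemma 1, $x=X(u)$ for $u=\operatorname{Re}x$, and $F(u)=|x|\in K$. Since $Gu=G\tilde u$, the point $|x|$ is fixed by (2). Then (5) forces $|x|=a_0$, and hence $x=x_0$. □

### D. PROOFS OF THEOREM 2 AND COROLLARY 1

At each of the $t$ steps we use a separate batch of $N_1N_2$ independent frequencies drawn from $\mu$, where
$$N_1=\lceil8\log(|\mathcal A|t/\eta)\rceil,\qquad N_2=\lceil576\,s\Lambda/\gamma^2\rceil .$$
For each drawn $\xi$ we measure $\tilde x$ at $\pm\xi$. At most one of these frequencies lies outside $\Omega$, and together they determine $\hat{\tilde u}(\xi)$. Since $D\neq\{0\}$ and $\|\psi\|^2\le\Lambda$ for every atom, $s\Lambda\ge1$. The total is therefore as stated.

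Condition on the earlier batches, so that $p=u^{(j)}-\tilde u$ is fixed. For each atom $\psi$, the computable random variable
$$Y_\psi=\operatorname{Re}\big(\hat\psi(\xi)^*\hat p(\xi)\big)/\mu(\xi)$$
has mean $\langle\psi,p\rangle$ and second moment at most $\Lambda\|p\|^2$.

Let $\bar Y_\psi$ be the median of $N_1$ averages of $N_2$ samples each; this is the median-of-means estimator [13]. The inequalities of Chebyshev and Hoeffding give
$$|\bar Y_\psi-\langle\psi,p\rangle|\le2\sqrt{\Lambda/N_2}\,\|p\|$$
except with probability $e^{-N_1/8}$. With probability at least $1-\eta$, this holds for all atoms and all steps.

Choose $g^{(j)}$ to minimize $\max_\psi|\langle\psi,g\rangle-\bar Y_\psi|$, which is a linear program. Comparing with $g=p$ gives $|\langle\psi,g^{(j)}-p\rangle|\le4\sqrt{\Lambda/N_2}\,\|p\|$ for every atom. Hence
$$\|g^{(j)}-p\|_D\le4\sqrt{s\Lambda/N_2}\,\|p\|\le\frac\gamma6\|p\| .$$
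This implies (3) with $\vartheta=0$, and Lemma 2 proves Theorem 2.

For Corollary 1 take $\mathcal A=E$, so that $K=D=E$. The data determine the orthogonal projection of $u^{(j)}-\tilde u$ onto $E$. With this projection as $g^{(j)}$, the left side of (3) vanishes.

The space $E$ contains the constants. The signals therefore contain a manifold of real dimension $n+r$, and injectivity requires $2m\ge n+r$ by invariance of domain. □

### E. PROOF OF THEOREM 3

Replacing $L$ by an orthonormal basis of its row space loses no information and does not increase $m$. We assume this has been done, so $Lz$ is standard normal in $\mathbb C^m=\mathbb R^{2m}$.

Let $l_k$ be the columns of $L$. Let $B$ be the real $2m\times n$ matrix with columns $v_k=e^{i\theta_k}l_k$, so that $\|B\|\le1$. For $\tau>0$ define
$$N=\operatorname{tr}\,\tau^2(\tau^2I+B^TB)^{-1}.$$
This is a smoothed count of the singular values of $B$ below $\tau$. The first lemma converts it into a bound for all decoders.

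**Lemma 4:** *Let $\nu$ be positive and continuous on an open interval of length at most $\pi$, and zero elsewhere. Then*
$$p_L(r)^2\le\mathbb E\Big[1_{\{B\text{ injective}\}}\min\big\{1,e^{2\tau^2r^2-N/2}\big\}\Big].$$

*Proof of Lemma 4:* Draw $\theta'$ from the posterior given $y$, conditionally independently of $\theta$, and put $x'=M_{\theta'}a_0$. By Jensen's inequality and the triangle inequality, every decoder satisfies
$$\mathbb P\{\|\mathcal D(y)-x_0\|\le r\sigma\}^2\le\mathbb P\{\|x'-x_0\|\le2r\sigma\}.$$
Condition on $\theta$ and on $g=Lz$, and write $\theta_k'=\theta_k+\sigma t_k/a_{0,k}$. The density of $t$ is proportional to
$$\prod_k\nu(\theta'_k)\,\exp\Big(-\tfrac12\|g-L(x'-x_0)/\sigma\|^2\Big).$$
As $\sigma\to0$, this converges pointwise to $\prod_k\nu(\theta_k)\,e^{-\|g-iBt\|^2/2}$, and $\|x'-x_0\|/\sigma\to\|t\|$.

The event $\|x'-x_0\|\le2r\sigma$ confines $t$ to $\|t\|\le\pi r$, because $|\theta_k'-\theta_k|<\pi$. Apply bounded convergence to the numerator of its conditional probability, and Fatou's lemma to the denominator. The upper limit of this probability is at most
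$$\int_{\|t\|\le2r}e^{-\|g-iBt\|^2/2}\,dt\ \Big/\int_{\mathbb R^n}e^{-\|g-iBt\|^2/2}\,dt .$$
If $B$ is not injective, the denominator is infinite. Otherwise, the ratio is $\mathbb P\{\|t\|\le2r\}$ for a Gaussian vector $t$ with covariance $(B^TB)^{-1}$. It is then at most
$$e^{2\tau^2r^2}\,\mathbb Ee^{-\tau^2\|t\|^2/2}\le e^{2\tau^2r^2}\det\big(I+\tau^2(B^TB)^{-1}\big)^{-1/2}\le e^{2\tau^2r^2-N/2},$$
where we used $\log(1+x)\ge x/(1+x)$. The reverse Fatou lemma removes the conditioning. □

Part 1 follows at once, with $\nu$ uniform on a short subinterval of $S$, since $B$ is never injective when $2m<n$.

For part 2, a common rotation of the phases lets us assume $[0,\omega]\subset S$ with $\pi/2<\omega<\pi$. Fix $\beta<1$ with $\beta\omega>\pi/2$, and define
$$\nu(\alpha)=\frac{\sin\beta\pi}{\pi\sin\beta\omega}\Big(\frac{\sin(\omega-\alpha)}{\sin\alpha}\Big)^{\beta}\quad(0<\alpha<\omega),\qquad c_S=\frac{\tan\beta\pi}{\tan\beta\omega}\in(0,1).$$

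**Lemma 5:** *The function $\nu$ is a probability density. If $2m\le(1+\epsilon)n$, then $\bar N=\mathbb EN/n$ satisfies*
$$c_S^2\tau^2\le\bar N\,(\tau^2+\bar N+\epsilon).$$

*Proof of Lemma 5:* We proceed in three steps.

*Step 1: the density.* On the unit disc define
$$W(\zeta)=\cos\omega+i\sin\omega\,\frac{1+\zeta}{1-\zeta},\qquad f(\zeta)=\frac{W(\zeta)^\beta-\cos\beta\omega}{i\sin\beta\omega}.$$
The map $W$ takes values in the upper half-plane, and $W(0)=e^{i\omega}$, so $f(0)=1$. Its boundary values are $W(e^{2i\alpha})=\sin(\alpha-\omega)/\sin\alpha$. Hence $\operatorname{Re}f(e^{2i\alpha})$ equals $\pi\nu(\alpha)$ on $(0,\omega)$ and vanishes on $(\omega,\pi)$.

Since $\beta<1$, the function $f$ belongs to the Hardy space $H^1$. The Schwarz formula gives
$$f(\zeta)=\int\frac{e^{2i\alpha}+\zeta}{e^{2i\alpha}-\zeta}\,\nu(\alpha)\,d\alpha. \tag{6}$$
In particular, $\int\nu=1$.

*Step 2: resolvent identities.* Put
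$$R=\tau^2(\tau^2I+BB^T)^{-1},\qquad R_k=\tau^2(\tau^2I+BB^T-v_kv_k^T)^{-1},$$
$$q_k(\alpha)=\tau^2+\langle e^{i\alpha}l_k,R_ke^{i\alpha}l_k\rangle .$$
The function $q_k$ is a positive definite quadratic form in $(\cos\alpha,\sin\alpha)$, and it does not depend on $\theta_k$. Let $\Delta_k$ be its determinant.

The Schur complement formula for the diagonal of $(\tau^2I+B^TB)^{-1}$ gives
$$N=\sum_k\frac{\tau^2}{q_k(\theta_k)}. \tag{7}$$
The Sherman–Morrison formula gives
$$R=R_k-\frac{R_kv_kv_k^TR_k}{q_k(\theta_k)}, \tag{8}$$
and therefore $\Delta_k/q_k(\theta_k)=\tau^2+\langle iv_k,R\,iv_k\rangle$. The matrix with columns $iv_k$ has norm at most one, and $\operatorname{tr}R=N+2m-n$. It follows that
$$\sum_k\frac{\Delta_k}{q_k(\theta_k)}\le n\tau^2+N+\epsilon n. \tag{9}$$

As a function of $\theta_k$, the determinant $\det(\tau^2I+BB^T)$ is proportional to $q_k(\theta_k)$. Adding a common angle to all phases multiplies $B$ by an orthogonal matrix, so it leaves this determinant unchanged. Differentiating its logarithm yields
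$$\sum_k\frac{q_k'(\theta_k)}{q_k(\theta_k)}=0. \tag{10}$$

*Step 3: averaging.* Write $q_k(\alpha)=A_k|e^{2i\alpha}-\zeta_k|^2$ with $A_k>0$ and $|\zeta_k|<1$. Then $\sqrt{\Delta_k}=A_k(1-|\zeta_k|^2)$, and
$$\frac{e^{2i\alpha}+\zeta_k}{e^{2i\alpha}-\zeta_k}=\frac{\sqrt{\Delta_k}-\frac i2q_k'(\alpha)}{q_k(\alpha)} .$$
Since $\zeta_k$ is independent of $\theta_k$, equations (6) and (10) show that
$$\frac1n\sum_k\mathbb Ef(\zeta_k)=P:=\frac1n\sum_k\mathbb E\frac{\sqrt{\Delta_k}}{q_k(\theta_k)} .$$
In particular, this average is real. The number $\cos\beta\omega+iP\sin\beta\omega$ is thus an average of values of $W^\beta$, and it lies in the convex sector $0\le\arg\le\beta\pi$. Consequently
$$P\sin\beta\omega\cos\beta\pi\le\cos\beta\omega\sin\beta\pi .$$
Both cosines are negative, so $P\ge c_S$. On the other hand, the Cauchy–Schwarz inequality with (7) and (9) gives $P^2\le(\tau^2+\bar N+\epsilon)\bar N/\tau^2$. □

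We can now prove part 2. Take $\tau=3\epsilon/c_S$, so that $\tau^2\le\epsilon$. Lemma 5 gives $9\epsilon^2\le\bar N(\bar N+2\epsilon)$, whence $\bar N\ge2\epsilon$.

By (8), $\operatorname{tr}R$ lies in $[\operatorname{tr}R_k-1,\operatorname{tr}R_k]$. Changing one phase therefore changes $N$ by at most one. The bounded differences inequality gives $\mathbb P\{N<\epsilon n\}\le e^{-2\epsilon^2n}$.

For $r^2=c_S^2n/(72\epsilon)$ we have $2\tau^2r^2=\epsilon n/4$. Lemma 4 and $\epsilon\le1/9$ now give
$$p_L(r)^2\le e^{-\epsilon n/4}+e^{-2\epsilon^2n}\le2e^{-2\epsilon^2n}.$$
This proves the theorem. □

### F. PROOF OF THEOREM 5

The conclusion is unaffected by multiplying coordinates by positive numbers. We first use this freedom to equalize the diagonal of the projection onto a subspace of $V$.

Let $V_J$ denote the vectors of $V$ supported in $J$. Choose a non-empty $I$ maximizing $\dim V_I/|I|$, and minimal under inclusion among the maximizers. Call the maximum $\ell$, so that $\ell\ge d/n$. If $\ell=1$, then $V$ contains a coordinate vector and we are done. Assume $\ell<1$.

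Let the columns of $A$, with rows indexed by $I$, form a basis of $V_I$. For each non-empty proper subset $U\subset I$, minimality gives
$$\operatorname{rank}(\text{rows of }A\text{ in }U)=\dim V_I-\dim V_{I\setminus U}>\ell|U| . \tag{11}$$
Consider the function
$$\Psi(t)=\log\det\big(A^*\operatorname{diag}(e^{t_k})A\big)-\ell\sum_{k\in I}t_k .$$
It is invariant under adding a constant to $t$, so we normalize $\min_kt_k=0$.

Choose a basis of rows greedily, in decreasing order of $t_k$, and keep only its term in the Cauchy–Binet formula. With $U_y=\{k:t_k>y\}$, this gives
$$\Psi(t)\ge\int_0^{\max t}\big(\operatorname{rank}(\text{rows in }U_y)-\ell|U_y|\big)\,dy-C_A ,$$
where $C_A$ depends only on $A$. By (11), the right side tends to infinity with $\max t$. Thus $\Psi$ has a minimizer $t$.

The equations $\partial_k\Psi=0$ say that the orthogonal projection $\Pi$ onto $V'=\operatorname{diag}(e^{t_k/2})V_I$ has $\Pi_{kk}=\ell$ for all $k\in I$.

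Let $z$ maximize $\sum_j|\operatorname{Re}z_j^2|$ on the unit sphere of $V'$, and let $\lambda\le1$ be the maximum. Choose signs $\kappa_j$ with $\kappa_j\operatorname{Re}z_j^2=|\operatorname{Re}z_j^2|$. The real quadratic form
$$Q(h)=\lambda\|h\|^2-\sum_j\kappa_j\operatorname{Re}h_j^2$$
satisfies $0\le Q(h)\le2\|h\|^2$ on $V'$, and $Q(z)=0$. Hence $Q(z+h)=Q(h)$ for $h\in V'$.

Fix $k\in I$. The form remains non-negative when $\kappa_k$ is reversed, so
$$Q(h)+2\kappa_k\operatorname{Re}(z_k+h_k)^2\ge0\qquad(h\in V').$$
For $\zeta\in\mathbb C$ take $h=\zeta\,\Pi e_k/\ell$, where $e_k$ is the $k$th coordinate vector. Then $h_k=\zeta$ and $\|h\|^2=|\zeta|^2/\ell$. We obtain
$$|\zeta|^2/\ell+\kappa_k\operatorname{Re}(z_k+\zeta)^2\ge0\qquad(\zeta\in\mathbb C).$$
Multiplying $z_k$ and $\zeta$ by $i$ if necessary, we may assume $\kappa_k=1$. Write $z_k=a+ib$ and choose
$$\zeta=-\frac{\ell a}{1+\ell}+i\,\frac{\ell b}{1-\ell}.$$
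The inequality becomes $a^2/(1+\ell)\ge b^2/(1-\ell)$, that is, $a^2-b^2\ge\ell(a^2+b^2)$. Undoing the scaling proves the theorem. □

### G. PROOF OF THEOREM 4

We use the identity
$$e^{i(\alpha+t)}-e^{i(\alpha-t)}=2ie^{i\alpha}\sin t .$$
It shows that $L$ fails to be injective exactly when its kernel contains some $h\ne0$ with $h_k\in\mathbb Re^{i\alpha_k}$ and $\alpha_k$ in the interior of $S$, for all $k$. For sufficiency, scale $h$ to be small and solve for each $t$.

If $|S|\ge\pi$, a generic rotation of any nonzero vector has this form. Hence $m_\star=n$.

Let $0<|S|<\pi$ and $q=\lceil\pi/(\pi-|S|)\rceil$. Take a kernel spanned by $\lfloor n/q\rfloor$ vectors with disjoint supports, each with nonzero entries $e^{i\pi j/q}$, $0\le j<q$. Every nonzero vector in it has $q$ entries whose arguments are equally spaced modulo $\pi$. These do not fit in an open interval of length $|S|\le\pi-\pi/q$. Therefore $m_\star\le n-\lfloor n/q\rfloor$.

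If $|S|\le\pi/2$, then $q=2$. The matching bound $2m_\star\ge n$ follows from invariance of domain.

Finally, let $\pi/2\le|S|<\pi$, and let an injective $L$ have a kernel of dimension $d\ge1$. The nonzero entries of the vector in Theorem 5 have arguments, modulo $\pi$, outside the open interval of length $\arcsin(d/n)$ centered at $\pi/4$. If $\pi-\arcsin(d/n)<|S|$, a rotation would move all these arguments into the interior of $S$. Hence $\arcsin(d/n)\le\pi-|S|$, which gives $d\le n\sin|S|$. □

### H. PROOF OF PROPOSITION 1

Let $\Gamma$ be the convex hull of the arc $e^{iS}$. Because the atoms are non-negative,
$$\operatorname{conv}\mathcal A_\Theta=\bigcup_{a\in\operatorname{conv}\mathcal A}\ \prod_ka_k\Gamma .$$
Indeed, the right side is convex and contains $\mathcal A_\Theta$, and each product is the convex hull of the vectors $M_\theta a$. This set is compact. Therefore $x_0$ belongs to a product $\prod_ka_k\Gamma$, with all $a_k>0$, on which the gauge is at most its value at $x_0$.

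The entry $x_{0,k}$ is not one of the two corners of $a_k\Gamma$. Hence there is a unit complex number $b_k$ such that $x_{0,k}+th_k\in a_k\Gamma$ for small $t>0$ whenever $\operatorname{Re}(b_k^*h_k)>0$. Uniqueness fails if some $h\in\ker L$ satisfies all $n$ of these inequalities.

The kernel is distributed as the range of an $n\times(n-m)$ complex Gaussian matrix. The inequalities thus define $n$ independent Gaussian half-spaces in $\mathbb R^{2(n-m)}$. By Wendel's theorem [20], they have a common point with probability
$$2^{1-n}\sum_{j<2(n-m)}\binom{n-1}{j}.$$
Since $2(n-m)\ge n/2+2\epsilon n$, Hoeffding's inequality bounds the complementary probability by $e^{-8\epsilon^2n}$. □
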